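\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Stepsizes for Feedback Optimization with Randomly Timed
Computations, Measurements, and Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how each of three asynchronous operations limits a
distributed feedback optimization algorithm. Agents with separable convex costs
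compute inputs, measure outputs, and broadcast their readings on independent
Poisson clocks with rates $u$, $p$, and $q$. We first find the exact worst-case
stepsize threshold for convergence in expectation in unconstrained output
regulation. It is a root of an explicit quadratic. Next, we allow input costs
and constraints and prove exponential convergence with a stepsize and a rate
that have no explicit dependence on the number of agents $N$. Both are optimal
up to universal constants for every full-rank least-squares plant with equal row
norms and equal column norms. The results show that the gain of the whole plant
is limited by the \emph{faster} of measuring and communicating, while the slower
one limits only the gain seen by a single sensor. Consequently, the mean age of
the agents' information does not determine performance. On an explicit family of
plants, asynchronous sensing converges faster than synchronous sensing by a
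factor of order $N$, with no additional computations, measurements, or messages.
\end{abstract}

\section{Introduction}
Feedback optimization steers a plant to an optimal operating point by using
measured outputs in the iterations of an optimization
algorithm~\cite{hauswirth}. In applications such as power
distribution~\cite{opf}, the inputs and sensors belong to many agents, and these
agents do not share a clock.

Behrendt, Longmire, Bell, and Hale~\cite{source} introduced a block gradient
algorithm for this setting in which computations, measurements, and
communications may all be asynchronous. Their analysis places one bound $B$ on
all three kinds of delay. It certifies stepsizes of order at most $1/(N^2BL)$,
where $N$ is the number of agents and $L$ is a Lipschitz constant for the
gradient of the output cost with respect to the inputs. Their simulations, on
the other hand, trigger each of the three operations at random with its own
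probability. This suggests a question that a single delay bound cannot express:
\emph{which of the three operations limits the algorithm?} The answer tells a
designer whether to invest in processors, sensors, or links.

The natural guess is that the slowest operation is the limit. An output value is
held twice, first by its sensor until the next measurement and then by the other
agents until the next broadcast. If these events occur at rates $p$ and $q$,
then the values in use have mean age $1/p+1/q$. One therefore expects agents
that compute at rate $u$ to need a stepsize $\gamma$ with
$\gamma uL(1/p+1/q)\lesssim1$.

We show that this guess can be wrong by a factor of order $N$. For output
regulation, the correct condition is
\begin{equation}\label{eq:intro}
\gamma\left[\frac{L_c}{2}+\frac{uL}{p+q}
+uL_r\Big(\frac1p+\frac1q\Big)\right]\lesssim1,
\end{equation}
where $L_c$ and $L_r$ are the analogues of $L$ for one agent's inputs and one
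agent's outputs. The mean age multiplies only $L_r$, which can be as small as
$L/N$. The global constant $L$ is divided by the \emph{sum} of the two rates.

Our contributions are the following:
\begin{itemize}
\item We find the exact worst-case stepsize threshold for unconstrained output
regulation, for all values of the three rates. It applies to quadratic costs
with arbitrary plants and to non-quadratic costs with nonnegative plants
(Theorem~\ref{thm:exact}).
\item We prove an explicit exponential rate under a condition of the
form~\eqref{eq:intro} for problems with input costs, constraints, and arbitrary
plants, and we deduce a tracking bound (Theorem~\ref{thm:rate},
Corollary~\ref{cor:track}).
\item We show that this stepsize and rate are optimal up to universal constants
for each individual plant in a large class (Theorems~\ref{thm:exact}
and~\ref{thm:opt}).
\item We exhibit plants on which synchronizing the sensors slows convergence by
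a factor of order $N$ (Corollary~\ref{cor:sync}).
\end{itemize}

Asynchronous gradient methods are usually analyzed through the sizes of delays,
whether bounded~\cite{bt,bernstein,source,iag} or random~\cite{hannah}.
Bounded-delay results cover adversarial timing, which ours do not. However, no
guarantee that depends on $p$ and $q$ only through the mean age can
yield~\eqref{eq:intro} (Remark~\ref{rem:age}). Feedback optimization with
randomly missing measurements is studied in~\cite{ospina}, where the output
vector arrives as a whole and the gradient step is skipped when it does not. For
linear loops with random channels, mean-square stability can be tested through a
spectral radius~\cite{elia}. Our threshold is in closed form and also covers
nonlinear loops.

The closest algorithmic relative is the stochastic average gradient method
(SAG)~\cite{sag}, which holds each term of a gradient \emph{once} and refreshes
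it at random. That such a hold permits stepsizes governed by the individual
terms is the discovery of~\cite{sag}. The constant there was improved
in~\cite{morin}, proximal steps were treated in~\cite{driggs} with stepsizes
that shrink with the number of terms, and the related method SAGA was analyzed
under bounded delays in~\cite{asaga}. That random staleness acts as momentum was
observed in~\cite{momentum}. This article differs from these works in treating
two holds in series together with randomly timed block computations, which is
the structure of~\cite{source}. The middle term of~\eqref{eq:intro} comes from
the interaction of the two holds and vanishes if either is removed. To our
knowledge, neither this term nor the exact threshold has appeared before.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:law} gives the
update law. Section~\ref{sec:main} contains the main results,
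Section~\ref{sec:examples} works through two examples, and
Section~\ref{sec:conclusion} lists open questions. Longer proofs are in the
Appendix.

\medskip
\noindent\textbf{Notation} We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$
denotes the Euclidean norm of a vector and the spectral norm of a matrix. The
projection onto a closed convex set $Z$ is $\Pi_Z$, and $\mathbf 1$ is a vector
of ones.

\section{Problem Formulation}\label{sec:problem}
\subsection{Problem Statement}
Consider a plant $y=Cx$ with $C\in\R^{m\times n}$ and $C\ne0$. Agent $i\in[N]$
sets the inputs $x_i\in\R^{n_i}$ and measures the outputs $y_i\in\R^{m_i}$. We
allow $n_i=0$ or $m_i=0$, so an agent may be only a sensor or only an actuator.
As in~\cite{source}, $C_i$ is the block of columns that multiplies $x_i$ and
$C_{j*}$ is the block of rows that produces $y_j$. Their intersection is
$C_{ji}$.

\begin{problem}\label{prob:main}
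Using $N$ agents that compute, measure, and communicate at random times, drive
$x$ to a solution of
\[
\underset{x\in\X}{\textnormal{minimize}}\quad J(x):=f(x)+g(Cx).
\]
Determine how the admissible stepsizes and the convergence time depend on the
rates of the three operations. \hfill$\lozenge$
\end{problem}

We measure error by $\alpha(t)=J(x(t))-\min_\X J$. The minimum is attained under
the hypotheses of each result below. Objectives that change over time are
considered in Corollary~\ref{cor:track}.

\subsection{Assumptions on Problem~\ref{prob:main}}
\begin{assumption}\label{as:cost}
We have $\X=\X_1\times\dots\times\X_N$, where each $\X_i\subseteq\R^{n_i}$ is
nonempty, closed, and convex. The costs are $f(x)=\sum_if_i(x_i)$ and
$g(y)=\sum_jg_j(y_j)$, where every $f_i$ and $g_j$ is convex and differentiable.
Each $\nabla f_i$ is $L_x$-Lipschitz on $\R^{n_i}$ and each $\nabla g_j$ is
$L_y$-Lipschitz on $\R^{m_j}$, with $L_x\ge0$ and $L_y>0$. \hfill$\lozenge$
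\end{assumption}

Separability is not assumed in~\cite{source}. It means that each agent has its
own costs and that agents are coupled through the plant, which may be dense. We
quantify this coupling by
\begin{equation}\label{eq:constants}
L=L_y\|C\|^2,\qquad L_r=L_y\max_j\|C_{j*}\|^2,\qquad L_c=L_y\max_i\|C_i\|^2 .
\end{equation}
Both $L_r$ and $L_c$ lie in $[L/N,L]$. Our lower bounds hold for the following
problems.

\begin{dfn}
Problem~\ref{prob:main} is \emph{balanced} if $f=0$, $\X=\R^n$,
$g(y)=\frac12\|y\|^2$, all $n_i,m_i\le1$, the rows of $C$ have a common norm,
and the columns of $C$ have a common norm. We then take $L_x=0$ and $L_y=1$. A
balanced problem is \emph{flat} if all nonzero singular values of $C$ are equal.
\hfill$\lozenge$
\end{dfn}

For example, every nonzero circulant matrix gives a balanced problem, and every
matrix of ones gives a flat one.

\section{Asynchronous Update Law}\label{sec:law}
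\subsection{Timing of Operations}
\begin{assumption}\label{as:clocks}
Each agent has a computation clock, a measurement clock, and a communication
clock. These $3N$ clocks are independent Poisson processes with respective rates
$u,p,q>0$. \hfill$\lozenge$
\end{assumption}

This is the usual time model for gossip algorithms~\cite{gossip}. It is the
limit of triggering each operation independently with a small probability at
each step; the first experiment in~\cite{source} uses probability $0.01$.
Numbering the ticks of the clocks gives a discrete-time execution with one
operation per step. We define
\begin{equation}\label{eq:Lambda}
\sigma=p+q,\qquad \rho=\frac{pq}{p+q},\qquad
\Lambda=\frac{L_x+L_c}{2}+\frac{u(L_x+L)}{\sigma}+\frac{uL_r}{\rho}.
\end{equation}
Thus $\sigma$ is comparable to the faster of $p$ and $q$, the rate $\rho$ is
comparable to the slower, and $\sigma\ge4\rho$.

\subsection{Formal Algorithm Statement}
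Let $\hat y_j$ be the latest reading taken by agent $j$, and let $z_j$ be the
latest reading that it has broadcast. The state of the network is
$(x,\hat y,z)\in\X\times\R^m\times\R^m$.

\medskip
\noindent\textbf{Algorithm 1.} Fix a stepsize $\gamma>0$. Each agent $i$ acts as
follows.
\begin{enumerate}
\item At a tick of its computation clock, it sets
$x_i\leftarrow\Pi_{\X_i}\big[x_i-\gamma\big(\nabla f_i(x_i)
+C_i^T\nabla g(z)\big)\big]$.
\item At a tick of its measurement clock, it sets $\hat y_i\leftarrow C_{i*}x$.
\item At a tick of its communication clock, it broadcasts its reading, so that
$z_i\leftarrow\hat y_i$.
\end{enumerate}
\medskip

We call a deterministic initial state a \emph{consistent start} if
$\hat y(0)=z(0)=Cx(0)$. In the long run, each entry of $z$ has mean age
$1/p+1/q=1/\rho$.

\begin{remark}\label{rem:own}
Algorithm~1 is the update law of~\cite{source} with broadcast communications and
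one change: an agent uses its own reading only once it has broadcast it. The two
laws coincide when $C_{ii}=0$ for all $i$. This holds whenever sensors and
actuators are distinct agents, and it holds in both examples of
Section~\ref{sec:examples}. Inputs need not be communicated because $f$ is
separable. \hfill$\blacklozenge$
\end{remark}

\section{Convergence of Randomly Timed Feedback Optimization}\label{sec:main}
We begin with output regulation, where the threshold can be found exactly. Let
$|C|$ be the $N\times N$ matrix with entries $\|C_{ji}\|$. Set $\bar L=L$ if $g$
is quadratic, and set $\bar L=L_y\|C\|\,\big\||C|\big\|$ otherwise. We always
have $\bar L\ge L$. Equality also holds for non-quadratic $g$ if the blocks are
scalar and $C$ is entrywise nonnegative. Let $\gamma^*$ be the smallest positive
root of
\begin{equation}\label{eq:threshold}
\gamma\Big(\frac{L_c}{2}+\frac{u\bar L}{p+q}\Big)
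\Big(1+\frac{\gamma uL_r}{p+q}\Big)
=\Big(1-\frac pq\cdot\frac{\gamma uL_r}{p+q}\Big)
\Big(1-\frac qp\cdot\frac{\gamma uL_r}{p+q}\Big).
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:cost} and~\ref{as:clocks} hold with $f=0$, $\X=\R^n$,
and $g$ strongly convex. Then Algorithm~1 has the following properties.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma^*$, then $\E\alpha(t)\to0$ exponentially from every
initial state.
\item[(b)] If the problem is flat and $\gamma\ge\gamma^*$, then
$\E\alpha(t)\not\to0$ from every consistent start with $\alpha(0)>0$.
\item[(c)] If the problem is balanced, then $\gamma^*>1/\Lambda$, and there is a
consistent start from which $\E\alpha(t)\not\to0$ for every
$\gamma\ge5/\Lambda$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix~B. \done

\medskip
A multiple of the $m\times n$ matrix of ones is flat and nonnegative, with
$L/L_r=m$ and $L/L_c=n$. Hence, whenever these two ratios are integers,
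$\gamma^*$ is the exact worst-case threshold among quadratic problems with the
constants~\eqref{eq:constants}. It is also the exact worst-case threshold among
all strongly convex $g$ on nonnegative plants with scalar blocks. Part~(c)
locates the threshold of every balanced problem within a factor of five.

The sum $p+q$ can be understood from the mean dynamics. In the mean, a randomly
refreshed hold is a first-order lag. An integrator followed by one lag is a
damped oscillator, which is stable at every gain. With two lags, the loop is
stable when its gain is below $p+q$. The other terms in~\eqref{eq:threshold}
account for fluctuations about the mean. These are created by one agent at a
time, and so they involve only $L_r$ and $L_c$.

\begin{remark}\label{rem:age}
Fix the mean age $1/\rho$. If $p=q$, then $\sigma=4\rho$, and
Lemma~\ref{lem:mean} shows that balanced problems need $\gamma<4\rho/(uL)$. A
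guarantee that depends on $p$ and $q$ only through the mean age is therefore
subject to this bound. In contrast, if $p/q$ tends to $0$ or to $\infty$ with
$\rho$ fixed, then $\gamma^*\to(L_c/2+uL_r/\rho)^{-1}$, which does not involve
$L$. \hfill$\blacklozenge$
\end{remark}

We next allow input costs and constraints. The following result uses $L$ rather
than $\bar L$ for every plant and every cost.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:cost} and~\ref{as:clocks} hold, let $J$ be
$\mu$-strongly convex on $\R^n$, and let $\gamma\le1/(40\Lambda)$. From every
consistent start, Algorithm~1 satisfies
\begin{equation}\label{eq:rate}
\E\alpha(t)\le\Big(\frac{3\sigma}{\rho}+\frac{\rho}{2\gamma u\mu}\Big)
e^{-t/T}\alpha(0),\qquad\text{where}\quad
T=\frac{2}{\gamma u\mu}+\frac{16}{\rho}.
\end{equation}
From any other initial state, $\E\alpha(t)=O(e^{-t/T})$.
\end{theorem}
\emph{Proof:} See Appendix~C. \done

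\medskip
For $\gamma=1/(40\Lambda)$ we obtain $T\le80T_0$, where
\begin{equation}\label{eq:T0}
T_0:=\frac{\Lambda}{u\mu}+\frac1\rho
=\frac{L_x+L_c}{2\mu}\cdot\frac1u+\frac{L_x+L}{\mu}\cdot\frac1{p+q}
+\Big(1+\frac{L_r}{\mu}\Big)\Big(\frac1p+\frac1q\Big).
\end{equation}
To show that this is the true time scale, let $T_{\rm opt}$ be the infimum of
those $T'>0$ for which some stepsize gives $\E\alpha(t)=O(e^{-t/T'})$ from every
consistent start.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as:clocks} hold, and consider any balanced problem with
$\mu:=\lambda_{\min}(C^TC)>0$. Then
\[
T_0/32\le T_{\rm opt}\le80\,T_0 .
\]
\end{theorem}
\emph{Proof:} The upper bound is Theorem~\ref{thm:rate}. Suppose that $\gamma$
achieves the time constant $T'$. Theorem~\ref{thm:exact}(c) gives
$\gamma<5/\Lambda$. Lemma~\ref{lem:mean} with $\lambda=\mu$ gives
$T'\ge1/(6\gamma u\mu)>\Lambda/(30u\mu)$ and $T'\ge1/(2\rho)$. Hence
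$T_0\le30T'+2T'$. \done

\begin{remark}
Suppose that a computation, a measurement, and a communication have prices
$c_1$, $c_2$, and $c_3$, and that each agent must keep $c_1u+c_2p+c_3q\le1$.
Spending one third of the budget on each operation minimizes~\eqref{eq:T0}
within a factor of three. For $L_x=0$, the result is of order
\[
c_1\frac{L_c}{\mu}+(c_2+c_3)\Big(1+\frac{L_r}{\mu}\Big)
+\min\{c_2,c_3\}\frac L\mu .
\]
The condition number $L/\mu$ is thus paid for only at the price of the cheaper
of measuring and communicating. \hfill$\blacklozenge$
\end{remark}

The time constant $T$ also determines how often the objective may change, which
is the form in which tracking requirements are stated in~\cite{source}.

\begin{corollary}\label{cor:track}
Let $0=t_0<t_1<\cdots$ be deterministic, and let the objective be $J_\ell$ on
$[t_\ell,t_{\ell+1})$. Suppose that all $J_\ell$ satisfy the hypotheses of
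Theorem~\ref{thm:rate} with the same constants, that $\X$ is compact, and that
$\sup_\ell\max_\X\|\nabla J_\ell\|<\infty$. Then there is $M<\infty$ such that,
from every consistent start and for all $\ell$,
\[
\E\Big[J_\ell(x(t_{\ell+1}))-\min_\X J_\ell\Big]\le Me^{-(t_{\ell+1}-t_\ell)/T}.
\]
\end{corollary}
\emph{Proof:} See Appendix~C. \done

\section{Examples}\label{sec:examples}
Both examples are balanced and use $u=1$. We compare Algorithm~1 with
\emph{synchronous sensing}, in which computations are unchanged but all agents
measure and instantly share their outputs at times $0,1,2,\dots$. The mean age
is then $1/2$. The vector $z$ is constant between integer times, and each agent
computes once on average in such an interval. Therefore
\begin{equation}\label{eq:sync}
\E x(k)=(I-\gamma C^TC)^kx(0),\qquad k=0,1,2,\dots,
\end{equation}
and convergence from every start requires $\gamma<2/L$.

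\subsection{Regulating an Aggregate}
Let $100$ sensors observe the scaled sum of the inputs of $100$ actuators, so
that $C=\frac1{10}\mathbf1\mathbf1^T$. This problem is flat, with $L=100$ and
$L_r=L_c=1$. Solving~\eqref{eq:threshold} gives the following thresholds.
\begin{center}
\begin{tabular}{lcc}
\hline
Timing & Mean age & Stepsize threshold\\
\hline
Synchronous sensing & $0.5$ & at most $0.02$\\
$(p,q)=(1,1)$ & $2$ & $0.0192$\\
$(p,q)=(2,2)$ & $1$ & $0.0381$\\
$(p,q)=(1,100)$ or $(100,1)$ & $1.01$ & $0.402$\\
\hline
\end{tabular}
\end{center}
The last two rows have almost the same mean age, and their thresholds differ by
a factor of more than ten.

\subsection{A Ring with Global Coupling}
Let $N\ge4$, let $Z$ be the $N\times N$ cyclic shift matrix, and let
$C=Z+N^{-1/2}(\mathbf1\mathbf1^T-I)$. Each output depends strongly on one
neighbor's input and weakly on the inputs of all other agents.

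\begin{corollary}\label{cor:sync}
For this plant, $T_{\rm opt}$ is bounded independently of $N$ if $(p,q)=(1,N)$
or $(p,q)=(N,1)$. If $(p,q)=(2,2)$, then $T_{\rm opt}\ge N/288$. Under
synchronous sensing, $T_{\rm opt}\ge N/9-1/4$.
\end{corollary}
\emph{Proof:} The matrix $C$ is circulant. Its singular values are
$\sqrt N+1-N^{-1/2}$ and $|\zeta-N^{-1/2}|$, where $\zeta\neq1$ ranges over the
$N$-th roots of unity. Thus $N\le L\le9N/4$ and $1/4\le\mu\le9/4$. Also
$L_r=L_c=2+2N^{-1/2}-N^{-1}\le3$. Equation~\eqref{eq:T0} gives $T_0\le32$ for
the first two pairs of rates and $T_0\ge N/9$ for the third, so
Theorem~\ref{thm:opt} proves the first two claims.

For any $\gamma$, one of $\lambda=\mu$ and $\lambda=L$ satisfies
$|1-\gamma\lambda|\ge(L-\mu)/(L+\mu)$. Start synchronous sensing at a
corresponding eigenvector. Then~\eqref{eq:sync} and Jensen's inequality give
$\E\alpha(k)\ge\big(\frac{L-\mu}{L+\mu}\big)^{2k}\alpha(0)$. The time constant
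is therefore at least $(L-\mu)/(4\mu)\ge N/9-1/4$. \done

\medskip
Broadcasting a reading a second time has no effect, so such broadcasts can be
skipped. With $(p,q)=(1,N)$, each agent then averages one computation, one
measurement, and at most one message per unit time. Synchronous sensing uses at
least the same resources and has fresher data, yet it is slower by a factor of
order $N$ at every stepsize.

\section{Conclusion}\label{sec:conclusion}
We separated the roles of computation, measurement, and communication in
randomly timed feedback optimization. We obtained an exact stepsize threshold
for output regulation and a convergence time for constrained problems that is
optimal in order on balanced plants. We have not determined whether $\bar L$ can
always be replaced by $L$ in~\eqref{eq:threshold}, nor the exact threshold under
constraints. Our lower bounds concern convergence in expectation, and almost
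sure convergence may persist at larger stepsizes. Nonseparable costs,
agent-dependent rates, and the immediate use of an agent's own reading when
$C_{ii}\ne0$ also remain to be studied.

\section*{Appendix}
\subsection*{A. Technical Lemmas}
Throughout, Assumptions~\ref{as:cost} and~\ref{as:clocks} hold, and we write
$a=\gamma u$, $y=Cx$, and $F(x)=g(Cx)$. We regard $\alpha=J(x)-\min_\X J$ as a
function of the state. The true, measured, and broadcast outputs give three
gradients,
\[
G=C^T\nabla g(y),\qquad w=C^T\nabla g(\hat y),\qquad v=C^T\nabla g(z).
\]
With $D(\xi,\zeta)=g(\xi)-g(\zeta)-\ip{\nabla g(\zeta)}{\xi-\zeta}\ge0$, they
also give three Bregman divergences,
\[
D_1=D(y,\hat y),\qquad D_2=D(\hat y,z),\qquad D_3=D(y,z).
\]
Gaps between a function and its stored linearizations are also used to analyze
incremental methods, as in~\cite{finito}. Define
\begin{align*}
d&=\gamma^{-1}\big(\Pi_\X[x-\gamma(\nabla f(x)+v)]-x\big),&
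\Bc&=u\sum_iD(y+\gamma C_id_i,y),\\
\Delta_j&=C_{j*}^T\big(\nabla g_j(y_j)-\nabla g_j(\hat y_j)\big),&
\Sigma_1&=\sum_j\|\Delta_j\|^2,\\
\Delta'_j&=C_{j*}^T\big(\nabla g_j(\hat y_j)-\nabla g_j(z_j)\big),&
\Sigma_2&=\sum_j\|\Delta'_j\|^2 .
\end{align*}
A computation by agent $i$ adds $\gamma d_i$ to $x_i$. A measurement by agent
$j$ adds $\Delta_j$ to $w$, and a broadcast by agent $j$ adds $\Delta'_j$ to
$v$. Note that $\sum_j\Delta_j=G-w$ and $\sum_j\Delta'_j=w-v$.

For a function $V$ of the state, let $\Gen V$ be the sum, over all $3N$ clocks,
of the rate of the clock times the change in $V$ that its tick causes. Each tick
applies a Lipschitz map to the state, and the number of ticks by time $t$ is
Poisson. Hence the state has finite moments, locally uniformly in $t$. Dynkin's
formula then gives $\frac{d}{dt}\E V=\E\,\Gen V$ for every continuous $V$ of at
most quadratic growth. All functions used below are of this kind.

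\begin{lemma}\label{lem:coco}
We have $\|G-w\|^2\le2LD_1$, $\|w-v\|^2\le2LD_2$, and $\|G-v\|^2\le2LD_3$.
Moreover,
\begin{equation}\label{eq:noise}
\Sigma_1\le2L_rD_1,\qquad\Sigma_2\le2L_rD_2,\qquad
\Bc\le\tfrac12a\gamma L_c\|d\|^2,
\end{equation}
with equality throughout~\eqref{eq:noise} for balanced problems.
\end{lemma}
\emph{Proof:} Use~\eqref{eq:constants} and the inequalities
$\|\nabla g(\xi)-\nabla g(\zeta)\|^2\le2L_yD(\xi,\zeta)
\le L_y^2\|\xi-\zeta\|^2$, which hold for every convex function with an
$L_y$-Lipschitz gradient~\cite[Theorem~2.1.5]{nesterov}. In a balanced problem
these are equalities, the blocks are scalar, each row of $C$ has squared norm
$L_r$, and each column has squared norm $L_c$. \done

\begin{lemma}\label{lem:gen}
The following identities hold:
\begin{align*}
\Gen F&=a\ip Gd+\Bc,&\Gen D_1&=a\ip{G-w}{d}+\Bc-pD_1,\\
\Gen D_2&=pD_3-\sigma D_2,&\Gen D_3&=a\ip{G-v}{d}+\Bc+q(D_1-D_3).
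\end{align*}
\end{lemma}
\emph{Proof:} A computation by agent $i$ changes $F$ by
$\gamma\ip{G_i}{d_i}+D(y+\gamma C_id_i,y)$. As functions of $x$, the quantities
$D_1$ and $D_3$ equal $F-\ip wx$ and $F-\ip vx$ up to constants, and $D_2$ is
constant. This accounts for computations.

Each $D_k$ is a sum of $N$ terms, one for each $g_j$. A measurement by agent $j$
sets the $j$-th term of $D_1$ to zero, replaces that of $D_2$ by that of $D_3$,
and leaves $D_3$ unchanged. A broadcast by agent $j$ sets the $j$-th term of
$D_2$ to zero, replaces that of $D_3$ by that of $D_1$, and leaves $D_1$
unchanged. Summing over $j$ gives the result. \done

\begin{lemma}\label{lem:mean}
Consider a balanced problem and a consistent start at a unit eigenvector $\xi$
of $C^TC$ with eigenvalue $\lambda>0$. If $\E\alpha(t)\to0$, then
$a\lambda<\sigma$. If $\E\alpha(t)=O(e^{-t/T'})$, then
$1/T'\le\min\{6a\lambda,2\rho\}$.
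\end{lemma}
\emph{Proof:} Let $\varphi_0=\E\ip x\xi$, $\varphi_1=\E\ip w\xi/\lambda$, and
$\varphi_2=\E\ip v\xi/\lambda$. All three start at $1$, and
\[
\dot\varphi_0=-a\lambda\varphi_2,\qquad
\dot\varphi_1=p(\varphi_0-\varphi_1),\qquad
\dot\varphi_2=q(\varphi_1-\varphi_2).
\]
The Laplace transform of $\varphi_0$ is
\[
\frac1s-\frac{a\lambda(s+p)(s+q)}{sQ(s)},\qquad\text{where}\quad
Q(s)=s^3+\sigma s^2+pqs+a\lambda pq .
\]
Since $Q$ does not vanish at $0$, $-p$, or $-q$, each of its roots
$-s_1,-s_2,-s_3$ is a pole. Also $\E\alpha\ge\lambda\varphi_0^2/2$. Thus
$\E\alpha\to0$ forces $Q$ to be Hurwitz, which means $a\lambda<\sigma$ by the
Routh--Hurwitz criterion.

If $\E\alpha=O(e^{-t/T'})$, then $\operatorname{Re}s_k\ge1/(2T')$ for all $k$.
From $\sum_k1/s_k=1/(a\lambda)$ we see that some $|s_k|\le3a\lambda$, so
$1/T'\le6a\lambda$. Finally, because nonreal roots come in conjugate pairs,
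\[
pq=\sum_{k<l}s_ks_l\ge\sum_{k<l}\operatorname{Re}s_k\operatorname{Re}s_l
\ge\frac1{2T'}\sum_k\operatorname{Re}s_k=\frac{\sigma}{2T'} ,
\]
so $1/T'\le2\rho$. \done

\medskip
The remaining lemmas are used only in Appendix~C. Put
\[
\theta=\frac q\sigma,\qquad\bar w=\theta w+(1-\theta)v,\qquad e=\bar w-v,\qquad
h=G-v,\qquad W=\rho D_1+qD_2+\rho D_3 .
\]
A measurement by agent $j$ adds $\theta\Delta_j$ to both $\bar w$ and $e$. A
broadcast adds $(1-\theta)\Delta'_j$ to $\bar w$ and $-\theta\Delta'_j$ to $e$.
Since $p\theta=q(1-\theta)=\rho$,
\begin{equation}\label{eq:drift}
\Gen\bar w=\rho h,\qquad\Gen e=\rho h-\sigma e .
\end{equation}
Thus $\bar w$ behaves like a single hold with the slow rate $\rho$, and the
remainder $e$ relaxes at the fast rate $\sigma$. For each of $\bar w$ and $e$,
the sum over all clocks of the rate times the squared norm of the jump is at
most
\begin{equation}\label{eq:jumps}
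\rho\Sigma_1+q\Sigma_2\le2L_rW .
\end{equation}

The vector $\nu=-(\nabla f(x)+v+d)$ lies in the normal cone of $\X$ at
$x+\gamma d$. Hence $\ip\nu d\ge0$, and
\begin{equation}\label{eq:proj}
\ip{\nabla f(x)+v}{x-x'}\le\ip d{x'-x}+\gamma\ip\nu d
\qquad\text{for all }x'\in\X .
\end{equation}
We set $P=-\ip{\nabla f(x)+v}{d}=\|d\|^2+\ip\nu d\ge\|d\|^2$. Finally, let
$\eta=\gamma+a/\sigma$ and define
\[
K=\Psi\big(x,\nabla f(x)+\bar w\big),\qquad
\Psi(x,b)=\frac1\eta\max_{x'\in\X}
\Big\{\ip b{x-x'}-\frac{\|x-x'\|^2}{2\eta}\Big\}.
\]
This is a scaled version of Fukushima's regularized gap
function~\cite{fukushima}. The step $\eta$ is longer than $\gamma$ by the total
stepsize that an agent applies on average in time $1/\sigma$. This choice lets
$K$ absorb the remainder $e$ even when constraints are active.

\begin{lemma}\label{lem:K}
If $\gamma\Lambda\le1/2$, then $0\le K\le P+\|e\|^2$ and
\[
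\frac a\rho\,\Gen\big(K+2\|e\|^2\big)\le-a\ip hd-4a\|e\|^2+6\gamma\Lambda W .
\]
\end{lemma}
\emph{Proof:} Taking $x'=x$ gives $K\ge0$. By~\eqref{eq:proj} and
$\gamma\le\eta$, we have $K\le\frac12\|d-e\|^2+\ip\nu d\le P+\|e\|^2$.

Let $b=\nabla f(x)+\bar w$, $\bar d=\eta^{-1}(\Pi_\X[x-\eta b]-x)$, and
$\bar\nu=-b-\bar d$. Then $\bar\nu$ lies in the normal cone of $\X$ at
$x+\eta\bar d$. Completing the square gives
$\Psi(x,b)=\frac12\|b\|^2-\operatorname{dist}(x-\eta b,\X)^2/(2\eta^2)$. The
squared distance is convex, with gradient $2\eta\bar\nu$ at $x-\eta b$. Hence,
for all $s,\beta\in\R^n$,
\begin{equation}\label{eq:Psi}
\Psi(x+s,b+\beta)-\Psi(x,b)\le-\frac1\eta\ip{\bar\nu}s-\ip{\bar d}\beta
+\frac12\|\beta\|^2 .
\end{equation}

We first treat computations. Let $\beta=\nabla f(x+\gamma d)-\nabla f(x)$ and
$\delta=d-\bar d$. Because $f$ is separable, applying~\eqref{eq:Psi} to each
block shows that computations contribute to $\Gen K$ at most
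\begin{equation}\label{eq:comp}
-\frac a\eta\ip{\bar\nu}d+u\Big(-\ip d\beta+\ip\delta\beta
+\frac12\|\beta\|^2\Big).
\end{equation}
We have $\bar\nu-\nu=\delta-e$ and
$\eta\bar d-\gamma d=(a/\sigma)d-\eta\delta$. The inner product of these two
vectors is nonnegative by monotonicity of the normal cone. Therefore
\[
\frac a\eta\ip{\bar\nu}d\ge\frac a\eta\ip{\bar\nu-\nu}d
\ge\sigma\ip{\delta-e}\delta .
\]
The hypothesis gives $\gamma L_x\le1$ and $aL_x\le\sigma$. Cocoercivity of
$\nabla f$ gives $\|\beta\|^2\le\gamma L_x\ip d\beta$. It follows that
$\frac12\|\beta\|^2\le\frac12\ip d\beta$ and
$\ip\delta\beta\le\frac12\ip d\beta+\frac12\gamma L_x\|\delta\|^2$. The second
term of~\eqref{eq:comp} is thus at most $\frac\sigma2\|\delta\|^2$, and
\eqref{eq:comp} is at most $-\frac\sigma2\|\delta\|^2+\sigma\ip e\delta$.

By \eqref{eq:drift}, \eqref{eq:jumps}, and \eqref{eq:Psi}, measurements and
broadcasts contribute at most $-\rho\ip{\bar d}h+L_rW$. Adding the contributions
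and maximizing over $\delta$, we find
\begin{align*}
\Gen K&\le-\rho\ip hd-\frac\sigma2\|\delta\|^2+\ip\delta{\sigma e+\rho h}+L_rW\\
&\le-\rho\ip hd+\sigma\|e\|^2+\frac{\rho^2}\sigma\|h\|^2+L_rW .
\end{align*}
Similarly,
\[
\Gen\|e\|^2\le2\ip e{\rho h-\sigma e}+2L_rW
\le-\sigma\|e\|^2+\frac{\rho^2}{\sigma}\|h\|^2+2L_rW .
\]
Lemma~\ref{lem:coco} gives $\rho\|h\|^2\le2LW$, and so
\[
\frac a\rho\,\Gen\big(K+2\|e\|^2\big)\le-a\ip hd-\frac{a\sigma}\rho\|e\|^2
+\Big(\frac{6aL}\sigma+\frac{5aL_r}\rho\Big)W .
\]
The claim follows from $\sigma\ge4\rho$ and~\eqref{eq:Lambda}. \done

\medskip
The next function adapts the cross term between position and velocity that is
standard for heavy-ball dynamics~\cite{alvarez}.

\begin{lemma}\label{lem:H}
Let $J$ be $\mu$-strongly convex with minimizer $x^*$ over $\X$. Define
\[
\chi=\frac u{u+\rho},\qquad S=f(x)-f(x^*)+\ip{\bar w}{x-x^*},\qquad
H=\chi\Big(\frac\rho{2a}\|x-x^*\|^2-S\Big).
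\]
Then
\[
\Gen H\le-\chi\rho\alpha+aP-\chi a\ip ed
\qquad\text{and}\qquad
-\frac a\rho K\le H\le\frac{\chi\rho}{a\mu}\alpha+D_1+D_3 .
\]
\end{lemma}
\emph{Proof:} Convexity of $f$ and~\eqref{eq:drift} give
$\Gen S\ge-aP+a\ip ed+\rho\ip h{x-x^*}$. Hence
\[
\chi^{-1}\Gen H\le\rho\ip{d-h}{x-x^*}+\tfrac12\rho\gamma\|d\|^2+aP-a\ip ed .
\]
Convexity of $J$ and~\eqref{eq:proj} give
$\alpha\le\ip{\nabla f(x)+v+h}{x-x^*}\le-\ip{d-h}{x-x^*}+\gamma\ip\nu d$.
Therefore $\chi^{-1}\Gen H\le-\rho\alpha+(a+\rho\gamma)P-a\ip ed$. The first
claim follows because $\chi(a+\rho\gamma)=a$.

For the lower bound, let $\tau=a/(\chi\rho)=\gamma+a/\rho\ge\eta$. Take
$x'=x+(\eta/\tau)(x^*-x)\in\X$ in the definition of $K$ and use convexity of
$f$. This gives $S\le\tau K+\|x-x^*\|^2/(2\tau)$. Since $1/\tau\le\rho/a$, we
get $H\ge-\chi\tau K=-aK/\rho$.

For the upper bound, observe that
\[
\ip v{x-x^*}=F(x)-F(x^*)-D_3+D(Cx^*,z)\ge F(x)-F(x^*)-D_3 .
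\]
In the same way, $\ip w{x-x^*}\ge F(x)-F(x^*)-D_1$. Thus
$S\ge\alpha-D_1-D_3\ge-D_1-D_3$. We conclude by using
$\|x-x^*\|^2\le2\alpha/\mu$. \done

\subsection*{B. Proof of Theorem~\ref{thm:exact}}
Here $d=-v$ and $\alpha=F-\min F$. Set
\[
\kappa=\frac{\gamma L_c}2+\frac{a\bar L}\sigma,\qquad
\varepsilon_0=\frac{aL_r}\sigma,
\]
and for a parameter $\varepsilon\ge\varepsilon_0$ write $A=\varepsilon p/q$ and
$A'=\varepsilon q/p$. For $\varepsilon=\varepsilon_0$,
equation~\eqref{eq:threshold} reads $\kappa(1+\varepsilon)=(1-A)(1-A')$. On the
interval of stepsizes where $\max\{A,A'\}\le1$, its left side increases from $0$
and its right side decreases from $1$ to $0$. Hence $\gamma^*$ exists, and
$\gamma<\gamma^*$ if and only if
\begin{equation}\label{eq:cond}
A<1,\qquad A'<1,\qquad\kappa(1+\varepsilon)<(1-A)(1-A')
\end{equation}
holds at $\varepsilon=\varepsilon_0$. We first derive an exact identity and then
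use it in both directions.

\medskip
\emph{An exact identity.} Define
\[
R=u\sum_{i,j}\big\langle\nabla g_j(y_j)-\nabla g_j(y_j-\gamma C_{ji}v_i),\,
C_{j*}v\big\rangle .
\]
If $g$ is quadratic, then $R=a\ip{\nabla^2g\,Cv}{Cv}$. In general,
$R\le aL_y\sum_{i,j}\|C_{ji}\|\|v_i\|\|C_{j*}v\|$. In both cases
$R\le a\bar L\|v\|^2$, so Lemma~\ref{lem:coco} gives
\begin{equation}\label{eq:kappa}
\Bc/a+R/\sigma\le\kappa\|v\|^2 .
\end{equation}
Each tick changes at most one of $G$, $w$, and $v$. Therefore
\begin{align*}
\Gen\ip Gv&=-R+q\ip G{w-v},&\Gen\|w\|^2&=2p\ip w{G-w}+p\Sigma_1,\\
\Gen\ip wv&=p\ip{G-w}v+q\ip w{w-v},&\Gen\|v\|^2&=2q\ip v{w-v}+q\Sigma_2 .
\end{align*}
Let
\[
U=\frac\alpha a-\frac{\ip{G-w}v}\sigma+\frac{q\|w\|^2}{2p\sigma}.
\]
These identities and Lemma~\ref{lem:gen} yield
\begin{equation}\label{eq:four}
\begin{aligned}
\Gen U&=\frac\Bc a+\frac R\sigma+\frac{q\Sigma_1}{2\sigma}-\ip wv,&\qquad
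\Gen\frac{\|v\|^2}{2q}&=\ip wv-\|v\|^2+\frac{\Sigma_2}2,\\
\Gen\frac{D_1-\alpha}a&=\ip wv-\frac paD_1,&
\Gen\frac{D_3-\alpha}a&=\|v\|^2+\frac qa(D_1-D_3).
\end{aligned}
\end{equation}
When $A'<1$, put $\omega=(1+\varepsilon)/(1-A')>1$ and
\[
V=\omega U+\frac{\|v\|^2}{2q}
+\frac{(\omega-1)(D_1-\alpha)+A(D_3-\alpha)+\varepsilon D_2}{a}.
\]
In $\Gen V$ the terms in $\ip wv$ cancel, and the terms in $D_3$ cancel because
$Aq=\varepsilon p$. Using $\omega-1-\varepsilon=\omega A'$, we obtain
\begin{equation}\label{eq:identity}
\Gen V=\omega\Big(\frac\Bc a+\frac R\sigma\Big)-(1-A)\|v\|^2
+\frac{\omega q}\sigma\Big(\frac{\Sigma_1}2-\frac{\varepsilon\sigma}aD_1\Big)
+\Big(\frac{\Sigma_2}2-\frac{\varepsilon\sigma}aD_2\Big).
\end{equation}

\medskip
\emph{Part (a).} Choose $\varepsilon>\varepsilon_0$ close enough to
$\varepsilon_0$ that~\eqref{eq:cond} still holds. Then
$c_0:=1-A-\omega\kappa>0$ and $\varepsilon\sigma/a>L_r$. By \eqref{eq:noise},
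\eqref{eq:kappa}, and \eqref{eq:identity}, there is $c>0$ such that
\begin{equation}\label{eq:dissip}
\Gen V\le-c\big(\|v\|^2+D_1+D_2\big).
\end{equation}

We claim that $V\ge c_0\alpha/a$. The total coefficient of $\alpha$ in $V$ is
$(1-A)/a\ge c_0/a+\omega L/\sigma$. In particular, $1/a\ge\omega L/\sigma$. We
have $2L\alpha\ge\|G\|^2$ because $\nabla F$ is $L$-Lipschitz, and
$2LD_1\ge\|G-w\|^2$ by Lemma~\ref{lem:coco}. Write $r=q/p$ and
$k=1-1/\omega\in(0,1)$. Dropping $D_2$ and $D_3$, we get
\begin{align*}
\frac{2\sigma}\omega\Big(V-\frac{c_0\alpha}a\Big)
&\ge\|G\|^2-2\ip{G-w}v+r\|w\|^2+\frac{1+1/r}\omega\|v\|^2+(\omega-1)\|G-w\|^2\\
&=\|v-G\|^2+(\omega-1)\|G-w\|^2+r\|w+v/r\|^2-k(1+1/r)\|v\|^2 .
\end{align*}
The three vectors $v-G$, $G-w$, and $w+v/r$ sum to $(1+1/r)v$. The reciprocals
of their weights sum to $1/k+1/r\le(1+1/r)/k$. By the Cauchy--Schwarz
inequality, the first three terms on the last line total at least
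$k(1+1/r)\|v\|^2$. This proves the claim.

Since $g$ is strongly convex, $\|y-\hat y\|^2$ and $\|\hat y-z\|^2$ are bounded
by constant multiples of $D_1$ and $D_2$. Hence $D_3$, $\|w\|^2$, and $\|G\|^2$
are bounded by constant multiples of $\|v\|^2+D_1+D_2$. The function $F$ is
constant along $\ker C$ and strongly convex on its orthogonal complement, so
$\alpha$ is bounded by a constant multiple of $\|G\|^2$. Thus~\eqref{eq:dissip}
implies $\Gen V\le-c'V$ for some $c'>0$, and
$\E\alpha(t)\le(a/c_0)e^{-c't}V(0)$.

\medskip
\emph{A criterion for nonconvergence.} Let the problem be balanced, and take
$\varepsilon=\varepsilon_0$. We have $\alpha=\frac12\|y\|^2$ and
\[
\Gen\|\hat y\|^2=p(\|y\|^2-\|\hat y\|^2),\qquad
\Gen\|z\|^2=q(\|\hat y\|^2-\|z\|^2).
\]
If $\E\alpha\to0$, then every quadratic form in $(y,\hat y,z)$ therefore tends
to zero in expectation. To rule this out, it suffices to find a quadratic form
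that is initially positive and on which $\Gen$ is nonnegative. Consider any
consistent start with
\begin{equation}\label{eq:start}
\|G(0)\|^2=2L\alpha(0)>0 .
\end{equation}

If $A'\ge1$, use $V'=U+(D_1-\alpha)/a$. By~\eqref{eq:four} and equality
in~\eqref{eq:noise},
\[
\Gen V'=\frac\Bc a+\frac R\sigma+(A'-1)\frac paD_1\ge0,
\]
where $R=a\|Cv\|^2\ge0$. Also $V'(0)=q\|G(0)\|^2/(2p\sigma)>0$. Hence
$\E\alpha\not\to0$.

If $A'<1$, use $V$. Since $A/a=L_rp/(\sigma q)\le L/q$, condition
\eqref{eq:start} gives
\[
V(0)\ge\frac{1-A}a\alpha(0)+\frac{\|G(0)\|^2}{2q}\ge\frac{\alpha(0)}a>0 .
\]
Equality in~\eqref{eq:noise} reduces~\eqref{eq:identity} to
\begin{equation}\label{eq:balanced}
\Gen V=\Big(\frac{\omega\gamma L_c}2-1+A\Big)\|v\|^2
+\frac{\omega a}\sigma\|Cv\|^2 .
\end{equation}
Hence $\E\alpha\not\to0$ whenever the right side of~\eqref{eq:balanced} is
nonnegative for all $v$ in the range of $C^T$.

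\medskip
\emph{Part (b).} In a flat problem, every consistent start with $\alpha(0)>0$
satisfies~\eqref{eq:start}. The case $A'\ge1$ is settled above, so let $A'<1$.
On the range of $C^T$ we have $\|Cv\|^2=L\|v\|^2$, so~\eqref{eq:balanced} equals
$(\omega\kappa-1+A)\|v\|^2$. Because $\gamma\ge\gamma^*$, the first or the third
inequality in~\eqref{eq:cond} fails. In either case $\omega\kappa-1+A\ge0$.

\medskip
\emph{Part (c).} Take $\varepsilon=\varepsilon_0$. Since
$aL_r/\rho=A+A'+2\varepsilon$, we have $\gamma\Lambda=\kappa+A+A'+2\varepsilon$.
If $\gamma\Lambda\le1$, then $\kappa,A,A'<1$ and
\[
\kappa(1+\varepsilon)<\kappa+\varepsilon<1-A-A'<(1-A)(1-A').
\]
Thus $\gamma^*>1/\Lambda$.

Now take a consistent start at a unit eigenvector of $C^TC$ with eigenvalue $L$,
so that~\eqref{eq:start} holds, and suppose that $\E\alpha\to0$.
Lemma~\ref{lem:mean} gives $aL/\sigma<1$. The criterion above gives $A'<1$ and
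$\omega\gamma L_c/2<1-A$. Hence $A<1$ and
\[
\gamma L_c/2<(1-A)(1-A')\le1-\max\{A,A'\}.
\]
Moreover, $\max\{A,A'\}=aL_r\max\{p,q\}^2/(\sigma pq)\ge aL_r/(4\rho)$. It
follows that $\gamma L_c/2+aL_r/\rho<4$, and so $\gamma\Lambda<5$. \done

\subsection*{C. Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:track}}
Let $\Dc=3\theta D_1+\theta D_2+2(1-\theta)D_3$. By Lemma~\ref{lem:gen} and the
identity $\theta(G-w)=\theta h-e$,
\begin{equation}\label{eq:Dgen}
\Gen\Dc=-W+(2+\theta)\big(a\ip hd+\Bc\big)-3a\ip ed .
\end{equation}
Lemma~\ref{lem:coco} gives $\Bc\le a\gamma\Lambda\|d\|^2$. The descent lemma
gives $\Gen f\le a\ip{\nabla f(x)}d+\frac12a\gamma L_x\|d\|^2$. Combining this
with Lemmas~\ref{lem:coco} and~\ref{lem:gen}, we find
\begin{equation}\label{eq:Jgen}
\Gen\alpha\le a\ip hd-aP+a\gamma\Lambda\|d\|^2 .
\end{equation}
In this appendix we use the Lyapunov function
\[
V=(3-\theta)\alpha+\Dc+\frac{5a}\rho\big(K+2\|e\|^2\big)+H .
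\]
Lemmas~\ref{lem:K} and~\ref{lem:H} show that $V\ge2\alpha$.

We add \eqref{eq:Dgen}, \eqref{eq:Jgen}, and the generator bounds of
Lemmas~\ref{lem:K} and~\ref{lem:H} with the weights in $V$. The coefficient of
$a\ip hd$ is $(3-\theta)+(2+\theta)-5=0$. What remains is
\[
\Gen V\le-(2-\theta)aP+5a\gamma\Lambda\|d\|^2+4a\|e\|\|d\|-20a\|e\|^2
-(1-30\gamma\Lambda)W-\chi\rho\alpha .
\]
Using $\gamma\Lambda\le1/40$, $\|d\|^2\le P$, and
$4\|e\|\|d\|\le\frac14\|d\|^2+16\|e\|^2$, we obtain
\begin{equation}\label{eq:Vgen}
\Gen V\le-\Big(\frac a2P+4a\|e\|^2+\frac W4+\chi\rho\alpha\Big).
\end{equation}

Next we bound $V$ by the same quantities. Since $q\ge\rho$, we have
$\Dc+D_1+D_3\le4W/\rho$. The upper bounds on $K$ and $H$ therefore give
\[
V\le\frac{5a}\rho\big(P+3\|e\|^2\big)+\frac{4W}\rho
+\Big(\frac3\rho+\frac3u+\frac1{a\mu}\Big)\chi\rho\alpha ,
\]
where we used $1/(\chi\rho)=1/\rho+1/u$. Restricting $J$ to one block of inputs
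shows that $\mu\le L_x+L_c\le2\Lambda$. Thus $\gamma\mu\le1/20$ and
$3/u\le1/(a\mu)$. Comparing with~\eqref{eq:Vgen} term by term gives
$\Gen V\le-V/T$. Hence, from every initial state,
\begin{equation}\label{eq:decay}
\E\alpha(t)\le\tfrac12e^{-t/T}V(0).
\end{equation}

At a consistent start, $D_1=D_2=D_3=0$, $e=0$, and
$K=-\ip{\nabla J(x)}{\bar d}-\frac12\|\bar d\|^2$, with $\bar d$ as in the proof
of Lemma~\ref{lem:K}. The point $x+(a/\sigma)\bar d$ lies in $\X$ because
$a/\sigma\le\eta$. Since $(L_x+L)a/\sigma\le1$, the descent lemma gives
$J(x+(a/\sigma)\bar d)\le J(x)-(a/\sigma)K$. Therefore $K\le\sigma\alpha/a$, and
\[
V(0)\le\Big(3+\frac{5\sigma}\rho+\frac\rho{a\mu}\Big)\alpha(0)
\le\Big(\frac{6\sigma}\rho+\frac\rho{a\mu}\Big)\alpha(0).
\]
Together with~\eqref{eq:decay}, this proves Theorem~\ref{thm:rate}.

For Corollary~\ref{cor:track}, form $V$ with the objective $J_\ell$ at time
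$t_\ell$. Each of $y_j$, $\hat y_j$, and $z_j$ lies in $C_{j*}\X$, so
$D_1,D_2,D_3\le\frac12NL_r\operatorname{diam}(\X)^2$. Lemma~\ref{lem:coco} then
bounds $\|e\|$ and $\|G-\bar w\|$. We also have
$\alpha\le\|\nabla J_\ell(x)\|\operatorname{diam}(\X)$ and
$K\le\|\nabla J_\ell(x)\|^2+\|G-\bar w\|^2$, and Lemma~\ref{lem:H} bounds $H$.
Thus $V\le2M$ for a constant $M$ that depends on neither $\ell$ nor the sample
path. The Markov property at $t_\ell$ and~\eqref{eq:decay} complete the proof.
\done

\end{document}
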